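# Square-Root Limits for Cardinality-Constrained Bilevel Capacity Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cardinality-constrained bilevel capacity expansion problem (CCBCEP) of Guo and Li asks which $\tau$ links of a congested network to expand, and by how much. Their algorithm is guaranteed only to reach an approximate stationary point, yet in experiments it closes much of the gap between doing nothing and the system optimum. We determine how much of this behavior can be guaranteed in polynomial time. Assume quartic BPR travel times, quadratic expansion costs, and capacities that can grow by a factor of at most $K$, and put $\Lambda=K^4-1$. Suppose some $\tau$-link plan is within a factor $1+\epsilon$ of the system optimum, where $\epsilon\le\min\{\Lambda,1/\Lambda\}$. We prove that truncating the system-optimal plan achieves the approximation ratio $1+O(\sqrt{\Lambda\epsilon})$, and that the ratio $1+c\sqrt{\Lambda\epsilon}$ is NP-hard to achieve for an absolute constant $c>0$. The same reduction shows that it is NP-hard to close 1% of the gap when 99% can be closed. This remains true with one origin-destination pair and one expandable link, on instances whose gap is exponentially small. Finally, for $1<K\le2$, lowering the cardinality bound from $\tau$ to $\tau-j$ raises the optimal value by a factor $1+\Theta((K-1)\sqrt{j/\tau})$ in the worst case. Under system-optimal routing, the loss is at most linear in $j/\tau$.

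## 1 Introduction

In a bilevel capacity expansion problem (BCEP), a planner adds capacity to a road network and travelers respond by settling into a user equilibrium (UE). Since only a few construction projects can be undertaken, Guo and Li (2025) proposed to expand at most $\tau$ links and to let the optimization choose them. For the resulting CCBCEP, they developed a penalized difference-of-convex algorithm and proved that it stops at an approximate KKT point.

That theorem bounds neither the running time nor the quality of the plan. The evidence for quality is experimental, and it is reported on a relative scale on which doing nothing scores 100% and the system optimum scores 0%. On the Anaheim network, a plan with 25 links scores 16.9%, which is about 4.5% above the system-optimal cost. Allowing a few more links changes the score only slightly.

The focus of the present study is whether these observations can become theorems. If a sparse plan comes close to the system optimum, can a comparable plan be found efficiently? And how much can the optimal value depend on the last few links allowed? For fixed expansion limits, the worst-case answer to both questions is a square root, with no dependence on the size of the network.

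### 1.1 Our approach

We work with the travel times and expansion costs of Guo and Li's experiments. Let $K$ bound the factor by which any capacity can grow, and let $\Lambda=K^4-1$.

Our main result concerns instances whose optimal value is within a factor $1+\epsilon$ of the system optimum. For $\epsilon\le\min\{\Lambda,1/\Lambda\}$, and unless P = NP, the best polynomial-time approximation ratio on these instances is
$$1+\Theta\big(\sqrt{\Lambda\epsilon}\big),$$
with absolute constants on both sides (Theorems 4.1 and 4.2). The upper bound needs one convex program and one sort. The lower bound uses latent demand: a small group of travelers keeps refilling a highway unless almost all of them are offered a better route. Since $\epsilon$ is negligible beside $\sqrt\epsilon$, no fixed score below 100% can be guaranteed on the relative scale (Corollary 4.3).

We then examine the cardinality bound itself. For $1<K\le2$, removing $j$ of the $\tau$ permitted links costs a fraction $\Theta((K-1)\sqrt{j/\tau})$ of the optimal value in the worst case (Theorem 5.1). Making $\tau$ small does not restore a guarantee on the relative scale, because the hardness persists with a single, preselected link (Theorem 5.2). This last result requires binary-encoded data and an exponentially small gap.

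### 1.2 Related work

Replacing the equilibrium by the system optimum goes back to Dantzig et al. (1979), and Marcotte (1986) analyzed heuristics of this kind. Bhaskar et al. (2014) showed that the relaxation loses at most the price of anarchy, about 2.15 for quartic travel times. They also showed that the corresponding ratio $4/3$ is optimal for affine times. Gairing et al. (2017) proved APX-hardness for a related model. Neither paper has a cardinality constraint, and their hard instances start from links of zero capacity, so that $K$ is infinite. Roughgarden (2006) proved that doing nothing is an optimal approximation algorithm when links are removed rather than expanded. We know of no published approximation bound for CCBCEP.

For a single link, Cianfanelli et al. (2021) gave an efficient method when there is one origin-destination (OD) pair, travel times are affine, and the set of used links does not change. Sugishita and Carvalho (2025) proved that general bilevel linear programs are NP-hard with one upper-level variable. Theorem 5.2 obtains one-variable hardness inside a road network, with essentially the largest possible gap on the relative scale.

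Several ingredients are borrowed. Our sensitivity estimate uses the variational-inequality technique of price-of-anarchy proofs (Correa et al., 2008). Related perturbation questions are studied by Englert et al. (2010), Wu and Möhring (2023), and Cheng and Jiang (2026). Measuring performance on nearly perfect instances follows work on almost-satisfiable formulas (Zwick, 1998), and the refilling of highways was described by Downs (1962). The proof of Theorem 5.2 uses the ternary decoding of Sugishita and Carvalho, the node doubling of Gremban (1996), and the layer-by-layer scaling with which Scellier and Mishra (2023) simulate neural networks by resistors and diodes.

### 1.3 Organization

Section 2 states the problem, and Section 3 establishes two tools. Section 4 presents the algorithm and the matching lower bound. Section 5 studies the cardinality bound, and Section 6 concludes. All proofs are in Appendix A.

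### 1.4 Notation

We write $z_+=\max\{z,0\}$, applied componentwise to vectors, and $\operatorname{supp}(y)=\{a:y_a>0\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise. For a function $\pi$ on nodes and a link $a=(i,j)$, we write $\nabla\pi_a=\pi(j)-\pi(i)$.

## 2 Problem Setting

Consider a directed network with link set $\mathcal A$ and positive demands $d_w$ between its OD pairs. Let $\mathcal V$ be the set of link flows obtained by routing these demands on simple paths. A plan is a vector in $\mathcal Y=\{y:0\le y_a\le u_a\}$, and link $a$ is *eligible* if $u_a>0$. The following assumption holds throughout.

**Assumption 2.1.** All data are rational. Travel times have the Bureau of Public Roads (BPR) form
$$t_a(y_a,v_a)=t_{a,0}+\alpha_a\Big(\frac{v_a}{c_a+y_a}\Big)^4,\qquad \alpha_a=0.15\,t_{a,0},$$
with $t_{a,0},c_a>0$. The weighted expansion cost is $G(y)=\sum_a b_ay_a^2$ with $b_a>0$. The *expansion ratios* $K_a=1+u_a/c_a$ are at most $K$, where $K>1$.

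The objective is $F(y,v)=\langle t(y,v),v\rangle+G(y)$. The UE flow $v^*(y)$ is the unique $v\in\mathcal V$ satisfying
$$\langle t(y,v),v'-v\rangle\ge0\qquad\forall v'\in\mathcal V.\tag{1}$$
Let $T^*(y)$ be its total travel time, and let $F^*(y)=T^*(y)+G(y)$. The CCBCEP is
$$F_\tau=\min_{y\in\Upsilon_\tau}F^*(y),\qquad \Upsilon_\tau=\{y\in\mathcal Y:|\operatorname{supp}(y)|\le\tau\}.$$
Thus $F_0$ is the cost of doing nothing. The system optimum $F_{\rm so}=\min_{\mathcal Y\times\mathcal V}F$ drops both the equilibrium and the cardinality constraint. When $F_0>F_{\rm so}$, Guo and Li's *relative objective* is
$$R(y)=\frac{F^*(y)-F_{\rm so}}{F_0-F_{\rm so}}.$$

All our examples are acyclic and have a single origin $o$. They can be made strongly connected by adding links into $o$, which lie on no route. In such a network, a feasible flow is an equilibrium exactly when some node labels $\pi$ with $\pi(o)=0$ satisfy
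$$t_a\ge\nabla\pi_a\ \text{ for all }a,\qquad\text{with equality if }v_a>0.\tag{2}$$
We always take $\pi$ to be the shortest travel times from $o$. The total travel time is then $\sum_wd_w\pi(w)$.

## 3 Properties

### 3.1 Sensitivity of the equilibrium

For a plan $y$ with equilibrium $v$, let $m_a=\alpha_av_a^5/(c_a+y_a)^4$ be the total congestion delay on link $a$. Note that $\sum_am_a\le T^*(y)$. For $k>0$, define
$$H(k)=(k^4-1)(1-1/k)\ge0.$$

**Proposition 3.1.** *Let $y,y'\in\mathcal Y$, let $k_a=(c_a+y_a)/(c_a+y'_a)$, and put $E=\sum_am_aH(k_a)$, with $m_a$ evaluated at $y$. Then*
$$T^*(y')\le T^*(y)+O\Big(\sqrt{T^*(y)\,E}+E\Big).$$

*Proof.* See Appendix A.1. ∎

The estimate allows the set of used routes to change arbitrarily.

### 3.2 Idealized instances

The examples are easier to describe in a slightly larger model. In an *idealized instance*, link $a$ has travel time $t_{a,0}+A_a(v_a/x_a)^4$, where the rational coefficients $t_{a,0},A_a\ge0$ may vanish. A plan chooses factors $x_a\in[1,K_a]$ at no cost. It corresponds to an ordinary plan through $x_a=1+y_a/c_a$.

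**Proposition 3.2.** *Given an idealized instance and a rational $\zeta>0$, the following can be computed in polynomial time.*

*(i) An instance satisfying Assumption 2.1, with the same network, demands and expansion ratios, in which $F_{\rm so}$ and all values of $F^*$ are within $\zeta$ of their idealized values.*

*(ii) If there is a single origin, an instance satisfying Assumption 2.1 with one OD pair and the same eligible links and expansion ratios, for which the same holds after a common constant is subtracted from $F_{\rm so}$ and $F^*$.*

*Proof.* See Appendix A.2. ∎

The constant in (ii) does not affect the relative objective.

## 4 Solution Algorithm and Its Optimality

### 4.1 Idea

Quadratic costs force every plan whose value is close to $F_{\rm so}$ to lie near the system-optimal plan, in a weighted Euclidean distance. The $\tau$-link plan nearest to the system-optimal plan is therefore near the unknown optimal plan. Proposition 3.1 converts this distance into a bound on equilibrium travel time.

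To allow for inexact computation, we use the dual of the system-optimal problem. For trial volume-to-capacity ratios $r\ge0$, define
$$\beta_a=4\alpha_ar_a^5,\qquad \hat y_a=\min\{u_a,\ \beta_a/(2b_a)\},\tag{3}$$
$$\mathcal L(r)=\min_{v\in\mathcal V}\sum_a(t_{a,0}+5\alpha_ar_a^4)v_a+\sum_a\big(b_a\hat y_a^2-\beta_a(c_a+\hat y_a)\big).$$
Here $\beta_a$ is the marginal value of capacity. The maximum of $\mathcal L$ is $F_{\rm so}$. It is attained at the system-optimal ratios, where $\hat y$ is the system-optimal plan.

### 4.2 Implementation and analysis

**Algorithm 1** (truncated system optimum, with accuracy $\epsilon$).

- Step (i): Compute $r\ge0$ with $\mathcal L(r)\ge(1-\epsilon)F_{\rm so}$.
- Step (ii): Compute $\beta$ and $\hat y$ from (3).
- Step (iii): Return $y'$, where $y'_a=\hat y_a$ on the $\tau$ links with the largest $\beta_a\hat y_a$, and $y'_a=0$ elsewhere.

**Theorem 4.1.** *Let $0<\epsilon\le1$. Algorithm 1 runs in time polynomial in the input size and $\log(1/\epsilon)$. If $F_\tau\le(1+\epsilon)F_{\rm so}$, then*
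$$F^*(y')\le\Big(1+O\big(\sqrt{\Lambda\epsilon}+\Lambda\epsilon\big)\Big)F_\tau.$$

*Proof.* See Appendix A.3. ∎

### 4.3 Lower bound

Algorithm 1 never computes a user equilibrium. Nevertheless, its guarantee is optimal up to the constant.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Fix rationals $K>1$ and $0<\epsilon\le\min\{\Lambda,1/\Lambda\}$. Unless P = NP, no polynomial-time algorithm finds a plan $y\in\Upsilon_\tau$ with*
$$F^*(y)\le\big(1+c\sqrt{\Lambda\epsilon}\big)F_\tau$$
*on every single-origin instance with $F_\tau\le(1+\epsilon)F_{\rm so}$.*

*Proof.* See Appendix A.4. ∎

To see where the square root arises, fix $K$. A group of travelers of total size $\sigma$ can save time of order $\sigma$ by joining a highway that carries unit flow. Their own stake is of order $\sigma^2$, but they impose a total delay of order $\sigma$ on the other users. Expanding side roads removes this delay only if the expanded roads serve nearly the whole group, and choosing such roads is a covering problem.

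**Corollary 4.3.** *Fix a rational $K>1$ and $\zeta\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm finds $y\in\Upsilon_\tau$ with $R(y)\le1-\zeta$ whenever some plan in $\Upsilon_\tau$ has $R\le\zeta$. This holds on each of the following classes:*

*(i) single-origin instances in which $F_0/F_{\rm so}-1$ is at least a positive constant depending only on $K$ and $\zeta$;*

*(ii) instances with one OD pair.*

*Proof.* See Appendix A.5. ∎

The difficulty of these instances requires both constraints of CCBCEP. Without the cardinality constraint, expanding every eligible link is within a factor $1+\epsilon$ of $F_{\rm so}$. Without the equilibrium constraint, doing nothing is within $1+O(\epsilon)$ for fixed $K$.

## 5 The Role of the Cardinality Bound

### 5.1 Tightening the bound

Suppose the planner could dictate routes. Canceling the $j$ least congested of $\tau$ projects, and keeping the flow unchanged, would raise the objective by a fraction of at most $\Lambda j/\tau$. At equilibrium the dependence on $j/\tau$ is different.

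**Theorem 5.1.** *Let $1\le j\le\tau$ be integers and let $K>1$ be rational.*

*(i) Every instance satisfies*
$$F_{\tau-j}\le\Big(1+O\big(\sqrt{H(K)j/\tau}+H(K)j/\tau\big)\Big)F_\tau.$$

*(ii) Some instance with one OD pair satisfies*
$$F_{\tau-j}\ge\Big(1+\frac{1-1/K}{61}\sqrt{j/\tau}\Big)F_\tau.$$

*In particular, for $1<K\le2$, the supremum of $F_{\tau-j}/F_\tau$ is $1+\Theta((K-1)\sqrt{j/\tau})$.*

*Proof.* See Appendix A.6. ∎

Part (i) gives a network-independent bound on the returns to additional links, consistent with the flattening observed on the Anaheim network. Part (ii) shows that, for fixed $K$, the last link can be worth a share of order $\tau^{-1/2}$ of the whole objective, even after all the other links are reoptimized.

### 5.2 A single link

The instances of Corollary 4.3 have large $\tau$. On the relative scale, the smallest nontrivial bound is no easier.

**Theorem 5.2.** *Fix $\zeta\in(0,1/2)$. Consider instances with binary-encoded data, one OD pair, one eligible link, $\tau=1$ and $K=2$. Unless P = NP, no polynomial-time algorithm finds a plan with $R\le1-\zeta$ on every such instance that has a plan with $R\le\zeta$.*

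*Proof.* See Appendix A.7. ∎

Here $F_0/F_{\rm so}-1$ is exponentially small, and it cannot be made inverse polynomial unless P = NP. Indeed, by Proposition 3.1, rounding each factor $1+y_a/c_a$ down to a power of $1+\omega$, with $\omega\le1$, loses only a factor $1+O(\omega)$. For fixed $\tau$, the rounded plans can be enumerated and evaluated to sufficient accuracy in time polynomial in the input size and $1/\omega$.

## 6 Conclusion

For BPR travel times and quadratic expansion costs, our findings are as follows.

- If a sparse plan is within $1+\epsilon$ of the system optimum and $\epsilon\le\min\{\Lambda,1/\Lambda\}$, the best polynomial-time ratio is $1+\Theta(\sqrt{\Lambda\epsilon})$, unless P = NP.
- Under the same complexity assumption, no fixed relative objective below 100% can be guaranteed in polynomial time, even when nearly 0% is attainable.
- For fixed $K$, the worst-case value of the last $j$ of $\tau$ links is a share of order $\sqrt{j/\tau}$ of the objective.

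These are worst-case statements, and they do not conflict with good performance on benchmark networks. We have not optimized the constants, so the upper bounds are not intended as numerical certificates. The sharp constants remain open, as does the validity of the lower bounds on planar networks.

## Appendix A Omitted Proofs

We repeatedly use the inequality
$$r^5-5r+4=(r-1)^2(r^3+2r^2+3r+4)\ge4(r-1)^2\qquad(r\ge0).\tag{4}$$

### A.1 Proof of Proposition 3.1

Let $v,t,T$ be the equilibrium flows, link times and total travel time under $y$, and let $v',t',T'$ be those under $y'$. By (1), $T'\le\langle t',v\rangle$ and $\langle t'-t,v'-v\rangle\le0$. Hence, for $s\in(0,1]$,
$$s(T'-T)\le\langle t'-t,\ (1+s)v-v'\rangle.$$
A link with $v_a=0$ contributes at most zero to the right side. For any other link, put $z=k_av'_a/v_a$ and $Z=(1+s)k_a$. Its contribution is
$$(1+s)\,m_a\,(z^4-1)(1-z/Z).$$
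This is positive only if $z$ lies between $1$ and $Z$. In that case $|z^4-1|\le|Z^4-1|$ and $|1-z/Z|\le|1-1/Z|$. The contribution is therefore at most $2m_aH(Z)$.

We claim that $H(Z)=O(H(k_a)+s^2)$. Note that $H(k)=(k-1)^2(1+k+k^2+k^3)/k$. If $k_a\in[1/2,2]$, the claim follows from
$$H(Z)=O((Z-1)^2),\qquad |Z-1|\le|k_a-1|+2s,\qquad (k_a-1)^2\le H(k_a).$$
Otherwise, $H(k_a)\ge\frac{15}{32}\max\{k_a^4,1/k_a\}$, while $H(Z)\le\max\{Z^4,1/Z\}\le16\max\{k_a^4,1/k_a\}$.

Summing over links gives $T'-T\le O(E/s+sT)$. Take $s=\min\{1,\sqrt{E/T}\}$, or let $s\to0$ if $E=0$. ∎

### A.2 Proof of Proposition 3.2

In this proof, constants in $O(\cdot)$ depend on the instance, have polynomial bit length, and do not depend on the plan. Let $D$ be the total demand.

Fix a plan, and let $v$ be an equilibrium for the idealized times $t$ and demands $d$. Let $v'$ be an equilibrium for times that are within $\omega\le1$ of $t$ on $[0,D]$, and for demands $d'$ of total $D$ with $\|d'-d\|_1\le\omega$. If $\lambda$ is the vector of shortest OD times at $v$, then
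$$\langle t(v),v-v'\rangle\le\langle\lambda,d-d'\rangle=O(\omega).$$
Adding the corresponding inequality for $v'$ gives $\langle t(v')-t(v),v'-v\rangle=O(\omega)$. Each $t_a$ is nondecreasing and Lipschitz on $[0,D]$, so $(t_a(v'_a)-t_a(v_a))^2=O(\omega)$. Consequently, link times, shortest OD times and total travel times differ by $O(\sqrt\omega)$. The case $\omega=0$ shows that $F^*$ is well defined for idealized instances.

(i) Increase each $t_{a,0}$ slightly so that it is positive. Choose a rational $c_a>0$ with $0.15\,t_{a,0}/c_a^4$ close to $A_a$, so that all link times change by at most $\omega$ on $[0,D]$. Set $u_a=(K_a-1)c_a$, and choose $b_a>0$ with $\sum_ab_au_a^2\le\omega$. Then $F^*$ changes by $O(\sqrt\omega)$ and $F_{\rm so}$ by $O(\omega)$. A value of $\omega$ with polynomially many bits suffices.

(ii) Join each destination $w$ to a new sink by an exit link with time $M(v/d_w)^4$, and send the whole demand $D$ to the sink. Write the exit flows as $r_wd_w$. Since $\sum_wr_wd_w=D$, the total time on exit links is
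$$MD+M\sum_wd_w(r_w^5-5r_w+4).\tag{5}$$

At equilibrium, the exit times $Mr_w^4$ differ from each other by $O(1)$. Hence $r_w=1+O(1/M)$, and (5) equals $MD+O(1/M)$. The flow on the original links is an equilibrium for the demands $r_wd_w$. By the estimate above, $F^*$ increases by $MD+O(M^{-1/2})$.

Every original flow extends to the new network at extra cost $MD$. Thus, at the new system optimum, the second term of (5) is $O(1)$, and (4) gives $r_w=1+O(M^{-1/2})$. Dividing the route flows to $w$ by $r_w$ gives a feasible flow for the original demands. So $F_{\rm so}$ also increases by $MD+O(M^{-1/2})$. Choose $M$ large and apply (i). ∎

### A.3 Proof of Theorem 4.1

**The dual bound.** Put $\omega_a=\beta_a/\hat y_a$ if $\hat y_a>0$, and $\omega_a=0$ otherwise. Write $\|z\|^2=\sum_a\omega_az_a^2$. For $y_a\in[0,u_a]$,
$$(b_ay_a^2-\beta_ay_a)-(b_a\hat y_a^2-\beta_a\hat y_a)\ge\tfrac12\omega_a(y_a-\hat y_a)^2.$$
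This is immediate if $\hat y_a=0$, and it is an equality if $\hat y_a=\beta_a/(2b_a)>0$. In the remaining case, $\hat y_a=u_a$ and $b_a\le\beta_a/(2u_a)$, and the left side equals $(u_a-y_a)(\beta_a-b_a(u_a+y_a))$, which gives the bound.

For $(y,v)\in\mathcal Y\times\mathcal V$, put $\rho_a=v_a/(c_a+y_a)$ and
$$B_a=\alpha_a(c_a+y_a)(\rho_a^5-5r_a^4\rho_a+4r_a^5)\ge0.$$
Expanding $B_a$ gives the identity
$$F(y,v)=\sum_a(t_{a,0}+5\alpha_ar_a^4)v_a+\sum_a\big(b_ay_a^2-\beta_a(c_a+y_a)\big)+\sum_aB_a.$$
Therefore
$$F(y,v)-\mathcal L(r)\ge\sum_aB_a+\tfrac12\|y-\hat y\|^2.\tag{6}$$
In particular, $\mathcal L\le F_{\rm so}$. If $(y,v)$ is system optimal and $r=\rho$, then every $B_a$ vanishes, and the first-order conditions say that $v$ and $y$ minimize the first two sums of the identity. Hence $\max\mathcal L=F_{\rm so}$.

**Running time.** In the variables $r_a^4$, the function $\mathcal L$ is a sum of minima of concave functions, so it is concave. It can be evaluated to any accuracy by shortest-path computations. A maximizer lies in the box $0\le r_a\le D/c_a$, where $D$ is the total demand, and on this box the Lipschitz constant has polynomial bit length. Also $F_{\rm so}\ge D\min_at_{a,0}$. The ellipsoid method (Grötschel et al., 1988), followed by rounding of $r$, therefore carries out Step (i) in polynomial time.

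**Distance to an optimal plan.** Let $y$ attain $F_\tau$, let $v=v^*(y)$, and put $g=F_\tau-\mathcal L(r)\le2\epsilon F_\tau$. By (6), $\sum_aB_a\le g$ and $\|y-\hat y\|^2\le2g$. Since $\omega_a\hat y_a^2=\beta_a\hat y_a$, the output $y'$ is a point of $\Upsilon_\tau$ nearest to $\hat y$. Thus
$$\|y-y'\|^2\le4\|y-\hat y\|^2\le8g.$$
We also need
$$m_a\le2B_a+\tfrac12\beta_a(c_a+y_a),\qquad \beta_a(c_a+y_a)\le2B_a+30m_a.\tag{7}$$
The first inequality says that $\rho^5-10r^4\rho+10r^5\ge0$, which holds because the minimum over $\rho$ is $(10-8\cdot2^{1/4})r^5$. The second says that $(2\rho)^5-5r^4(2\rho)+4r^5\ge0$, which follows from (4).

**Travel time.** Apply Proposition 3.1 to $y$ and $y'$. Only eligible links contribute to $E$. For these, $k_a\in[1/K_a,K_a]$, so $H(k_a)\le\Lambda$ and
$$|k_a^4-1|\le\frac{K_a^4-1}{K_a-1}\,|k_a-1|\le\Lambda\,\frac{|y_a-y'_a|}{u_a}.$$
Moreover, $(c_a+y_a)(1-1/k_a)=y_a-y'_a$ and $\beta_a/u_a\le\omega_a$. The first part of (7) now gives
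$$E\le2\Lambda\sum_aB_a+\tfrac12\Lambda\|y-y'\|^2\le6\Lambda g\le12\Lambda\epsilon F_\tau.$$
Hence $T^*(y')-T^*(y)\le O(\sqrt{\Lambda\epsilon}+\Lambda\epsilon)F_\tau$.

**Expansion cost.** Since $\hat y_a\le(K-1)c_a$ and $4(K-1)\le\Lambda$, the second part of (7) gives
$$\sum_a\beta_a\hat y_a\le(K-1)(2g+30F_\tau)\le9\Lambda F_\tau.$$
Using $G(y')\le G(\hat y)$, convexity, $2b_a\hat y_a\le\beta_a$ and the Cauchy–Schwarz inequality,
$$G(y')-G(y)\le\sum_a2b_a\hat y_a|\hat y_a-y_a|\le\Big(\sum_a\beta_a\hat y_a\Big)^{1/2}\|\hat y-y\|\le6\sqrt{\Lambda\epsilon}\,F_\tau.$$
Adding the two bounds completes the proof. ∎

### A.4 Proof of Theorem 4.2

**The covering problem.** Feige (1998, Proposition 2.1.2) proved the following for some constant $\gamma_0\in(0,1)$, which we take to be rational. Consider formulas with three literals per clause and five occurrences of each variable. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the clauses.

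Given such a formula with $n$ variables, call its variables and clauses *elements*. There are $N=8n/3$ of them. Each of the $2n\le N$ literals *covers* its variable and the clauses containing it, so it covers at most six elements. Put $\tau=n$ and $\gamma=\gamma_0/8$.

If the formula is satisfiable, some $\tau$ literals cover all elements. Conversely, suppose a set of at most $\tau$ literals misses $n_1$ variables and $n_2$ clauses. At most $n_1$ variables have both literals chosen. Deleting one literal of each such pair, and completing the assignment arbitrarily, violates at most $5n_1+n_2$ clauses. Thus, in the negative case, every such set misses at least $\gamma_0n/3=\gamma N$ elements.

**The network.** Put $C_1=769(24/\gamma)^4$ and $c_1=1/(6C_1)$. Choose a rational $\sigma$ between $\frac12c_1\sqrt{\Lambda\epsilon}$ and $c_1\sqrt{\Lambda\epsilon}$, and define
$$\iota=\frac\sigma N,\qquad w=\frac{12\iota}{K-1},\qquad \varrho=\frac{K(w+\gamma\iota/2)}{w+6\iota}=\frac{2K}{K+1}\Big(1+\frac{\gamma(K-1)}{24}\Big),$$
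$$q=\frac{\gamma\sigma}{\varrho^4-1},\qquad A=q\Big(\frac{K}{w+6\iota}\Big)^4.$$
These definitions give
$$A\Big(\frac{w+6\iota}K\Big)^4=q,\qquad A\Big(w+\frac{\gamma\iota}2\Big)^4=q+\gamma\sigma,\qquad q\le Aw^4\le16q.\tag{8}$$

The idealized network has an origin $o$, a node $h$ with demand $1$, a node with demand $w$ for each literal, and a node with demand $\iota$ for each element. Its links are as follows. Only the side roads are eligible.

| Link | Travel time |
|---|---|
| highway $o\to h$ | $v^4$ |
| side road $o\to l$, for each literal $l$ | $A(v/x_l)^4$, with $x_l\in[1,K]$ |
| $l\to e$, if $l$ covers element $e$ | $1$ |
| ramp $h\to e$, for each element $e$ | $q$ |
| bypass $o\to e$, for each element $e$ | $1+q+\gamma\sigma$ |

Put $\Sigma=769\sigma q$. Since $\varrho^4-1\ge(\gamma/24)^4\Lambda$, we have $\Sigma\le C_1\gamma\sigma^2/\Lambda$. Together with $\epsilon\le\Lambda$, this gives
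$$\Sigma\le\tfrac16\min\{\epsilon,\gamma\sigma\}.\tag{9}$$

Under any plan and any feasible flow, a traveler needs time at least $1$ to reach $h$ or an element, and at least $A(w/K)^4$ to reach a literal. Hence
$$F_{\rm so}\ge\underline F:=1+\sigma+2nw\,A(w/K)^4.$$
The last term is at most $12\sigma q/(K-1)$. Since $\epsilon\le\min\{\Lambda,1\}\le15(K-1)$, inequality (9) shows that this is at most $1$. So $1\le\underline F\le3$.

**Covering plans.** Fully expand the side roads of a set of literals that covers all elements. No side road can carry more than $w+6\iota$, so by (8) every element can be reached in time at most $1+q$. No ramp is then used at equilibrium, since its use would raise the highway time above $1$. A side road used by element travelers has time at most $q$, and any other has time at most $Aw^4$. Using (8) and $1-K^{-4}\le4(K-1)$,
$$F^*\le\underline F+\sigma q+2nw\,Aw^4(1-K^{-4})\le\underline F+\sigma q+768\sigma q=\underline F+\Sigma.\tag{10}$$

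**Bad plans.** Call a plan *bad* if its expanded literals miss at least $\gamma N$ elements. We claim that the equilibrium highway time under a bad plan is at least $1+\gamma\sigma$.

Suppose it is smaller. Then no bypass is used, and every side road used by element travelers has time below $q+\gamma\sigma$. By (8), each unexpanded side road carries at most $\gamma\iota/2$ element travelers, so together they carry at most $\gamma\sigma/2$. The missed elements have demand at least $\gamma\sigma$. The highway therefore carries at least $1+\gamma\sigma/2$, and its time exceeds $1+\gamma\sigma$. This contradiction proves the claim, and hence
$$F^*\ge\underline F+\gamma\sigma\qquad\text{for every bad plan.}\tag{11}$$

**The gap.** Apply Proposition 3.2(i) with accuracy $\Sigma$. If the formula is satisfiable, the resulting instance has $F_{\rm so}\ge\underline F-\Sigma\ge5/6$ and $F_\tau\le\underline F+2\Sigma\le4$. By (9), $F_\tau\le(1+\epsilon)F_{\rm so}$. Every bad plan costs at least
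$$F_\tau+\gamma\sigma-3\Sigma\ge(1+\gamma\sigma/8)F_\tau.$$
With $c=\gamma c_1/17$, an algorithm as in the theorem must return a plan in $\Upsilon_\tau$ that is not bad. In the negative case no such plan exists. Badness can be checked in polynomial time, so the algorithm would distinguish the two cases. ∎

### A.5 Proof of Corollary 4.3

Use the idealized network of Appendix A.4, and let constants depend on $K$. Then $\sigma=\Theta(\sqrt\epsilon)$ and $\Sigma=O(\epsilon)$. Expanding all side roads is a covering plan, so $F_{\rm so}=\underline F+O(\epsilon)$ for every formula.

When nothing is expanded, the bypasses keep the time to each element at most $1+q+\gamma\sigma$. Consequently the highway time is at most $1+\gamma\sigma$, and each side road has time at most $Aw^4+\gamma\sigma$. Doing nothing is a bad plan, so
$$\underline F+\gamma\sigma\le F_0\le\underline F+\gamma\sigma+\Sigma+\gamma\sigma^2\Big(1+\frac{12}{K-1}\Big).$$
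Thus $F_0-F_{\rm so}=\gamma\sigma+O(\epsilon)$. By (10) and (11), covering plans have $R=O(\sqrt\epsilon)$, and bad plans have $R\ge1-O(\sqrt\epsilon)$. These estimates survive either part of Proposition 3.2 with accuracy $\Sigma$. Fix $\epsilon$ small enough in terms of $K$ and $\zeta$, and conclude as in Appendix A.4. ∎

### A.6 Proof of Theorem 5.1

(i) Let $y$ attain $F_\tau$, and let $n$ be the size of its support. We may assume $n>\tau-j$. Cancel the $n-\tau+j$ expansions with the smallest $m_a$. Their share of $\sum_am_a$ is at most $(n-\tau+j)/n\le j/\tau$. Since $H$ increases on $[1,\infty)$, Proposition 3.1 applies with $E\le H(K)(j/\tau)F_\tau$. The expansion cost does not increase, and the bound follows.

(ii) **The network.** Put $\kappa=1-1/K$ and
$$W=\big\lceil\sqrt{\tau j}\,\big\rceil\le2\sqrt{\tau j},\qquad \ell=2\big\lceil\sqrt{\tau/j}\,\big\rceil+1\le5\sqrt{\tau/j}.$$
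The demand from $o$ to $d$ is $3W$. Two further nodes $o'$ and $d'$ are joined by $W$ internally disjoint *lanes*. Each lane has $\ell$ links and interior nodes numbered $1,\dots,\ell-1$. Choose $\tau$ of the even-numbered lane links to be eligible, with time $(Kv/x_a)^4$ for $x_a\in[1,K]$. All other lane links have time $v^4$. Add two nodes $P,Q$ and the following links.

| Link | Travel time |
|---|---|
| $o\to o'$ and $d'\to d$ | $\ell$ |
| $o\to P$ and $Q\to d$ | $\ell(v/W)^4$ |
| $P\to d$ and $o\to Q$ | $2\ell$ |
| on-ramp from $P$ to interior node $i$ of each lane | $i$ |
| off-ramp from interior node $i$ of each lane to $Q$ | $\ell-i$ |

We use two sets of node labels.

| Node | $o$ | $o'$ | $P$ | lane node $i$ | $Q$ | $d'$ | $d$ |
|---|---|---|---|---|---|---|---|
| $\bar\pi$ | $0$ | $\ell$ | $\ell$ | $\ell+i$ | $2\ell$ | $2\ell$ | $3\ell$ |
| $\chi$ | $0$ | $0$ | $\ell$ | $i$ | $0$ | $\ell$ | $\ell$ |

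Under full expansion, send one unit along each lane and $W$ units along each of $o\to P\to d$ and $o\to Q\to d$. Every link then has time $\nabla\bar\pi_a$, so this flow is an equilibrium. Its total travel time is $\bar T=9\ell W$, and hence $F_\tau\le\bar T$.

**A bound for all flows.** With $\Pi=\bar\pi+4\chi$, the total travel time of any feasible flow under any plan is
$$T=3W\,\Pi(d)+\sum_av_a(t_a-\nabla\Pi_a).$$
A lane link contributes at least $v^5-5v$ to the sum. The links $o\to P$ and $Q\to d$, with flows $r_PW$ and $r_QW$, each contribute $\ell W(r^5-5r)$. The on-ramp and off-ramp at node $i$ contribute $4(\ell-i)$ and $4i$ per unit of flow. The remaining links contribute zero. Subtracting the value at the flow above and using (4), we obtain
$$T-\bar T\ge\ell W\!\!\sum_{X\in\{P,Q\}}\!\!(r_X^5-5r_X+4)+4\sum_{\text{lanes}}\sum_{i=1}^{\ell-1}\big((\ell-i)v_i^{\rm on}+i\,v_i^{\rm off}\big).\tag{12}$$

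**Plans that omit $j$ links.** Consider an equilibrium under a plan that leaves at least $j$ eligible links unexpanded. Put $p=\pi-\bar\pi$ and $\Delta=p(d)$.

*Case 1: $P\to d$ or $o\to Q$ is unused.* All flow through the corresponding node $X\in\{P,Q\}$ then uses ramps. By (12),
$$T-\bar T\ge W(r_X^5-5r_X+4)+4Wr_X\ge3W,$$
so $T/\bar T-1\ge1/(3\ell)$.

*Case 2: $\Delta\ge\kappa/4$.* Then $T/\bar T-1=\Delta/(3\ell)\ge\kappa/(12\ell)$.

*Case 3: both links are used and $\Delta<\kappa/4$.* By (2), $p(P)=\Delta$ and $p(Q)=0$. The ramps force $0\le p\le\Delta$ at every interior lane node. Also $p(o')=0$ and $p(d')\ge\Delta$. Each odd-numbered lane link thus has time at least $1-\Delta$, and hence flow at least $1-\Delta$. Each unexpanded eligible link has time at most $1+\Delta$, and hence flow at most $(1+\Delta)/K$.

The flow on such a link is therefore below the flows on both neighboring links by at least $\kappa-2\Delta\ge\kappa/2$. If it runs from node $i-1$ to node $i$, conservation gives $v_{i-1}^{\rm off}\ge\kappa/2$ and $v_i^{\rm on}\ge\kappa/2$. Different eligible links involve different ramps. By (12), $T-\bar T\ge2\kappa(\ell-1)j$. Since $\ell\ge3$, this gives $T/\bar T-1\ge4\kappa j/(27W)$.

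In all three cases, $T/\bar T-1\ge(\kappa/60)\sqrt{j/\tau}$. Proposition 3.2(i), with sufficiently high accuracy, proves (ii).

The final assertion follows because $H(K)\le15(K-1)^2$ and $\kappa\ge(K-1)/2$ when $1<K\le2$. ∎

### A.7 Proof of Theorem 5.2

We encode a Subset Sum instance in a function of one variable, and then build a network whose relative objective approximates that function.

**The function.** Let $w_1,\dots,w_n$ and the target $S$ be positive integers. For $\xi\in[0,1]$, put $z_1=\xi$ and
$$\theta_i=(3z_i-1)_+-(3z_i-2)_+,\qquad z_{i+1}=3z_i-2\theta_i.$$
All these quantities lie in $[0,1]$. Define
$$\phi(\xi)=\min\Big\{1,\ \Big|\sum_iw_i\theta_i-S\Big|+\sum_iw_i\min\{\theta_i,1-\theta_i\}\Big\}.$$
Then $\phi(0)=1$. For $e\in\{0,1\}^n$, the point $\xi=\sum_i2e_i3^{-i}$ gives $\theta=e$, so $\phi$ has a zero if the instance is solvable. Conversely, if $\phi(\xi)<1$, rounding $\theta$ gives a subset whose sum differs from $S$ by less than $1$, and hence a solution.

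Absolute values and minima can be written with positive parts, and nonnegative values can be copied from layer to layer. We can therefore construct, in polynomial time, integer matrices $M^\ell$ of size $n_\ell\times n_{\ell-1}$ such that
$$\xi^0=(1,\xi),\qquad \xi^\ell=(M^\ell\xi^{\ell-1})_+\quad(1\le\ell\le L),\qquad \xi^L=\phi(\xi).$$
Choose an integer $B\ge2$ with $B\ge2n_{\ell-1}|M^\ell_{ij}|$ for all entries.

**The network.** The nodes are $o$, $h$, and $(\ell,i,\pm)$ for $0\le\ell\le L$ and $1\le i\le n_\ell$. Let $N$ be their number. Below, $O(\cdot)$ hides factors polynomial in $N$, and the rational $\delta>0$ is smaller than a suitable inverse polynomial in $N$. Put
$$\nu_\ell=\delta^{\ell+2},\qquad q=\delta^{L+3},\qquad s=\delta^{L+4}.$$
Assign reference labels $\bar\pi(o)=0$, $\bar\pi(h)=1$, $\bar\pi(\ell,i,+)=2\ell+1$ and $\bar\pi(\ell,i,-)=2\ell+2$. The *loaded* links are listed below, where $\sigma,\sigma'$ range over signs.

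| Link | Reference flow $\bar v_a$ | $q_a$ |
|---|---|---|
| highway $o\to h$ | $1$ | $1$ |
| feeder $o\to(0,i,\pm)$ | $\nu_0$ | $q$ |
| wire $(\ell-1,j,\sigma')\to(\ell,i,\sigma)$ | $\nu_\ell\Big(\dfrac1{2n_{\ell-1}}+\dfrac{\sigma\sigma'M^\ell_{ij}}{2B}\Big)$ | $q$ |
| input rung $(0,i,+)\to(0,i,-)$ | $\nu_0/2$ | $32s/15$ |

The reference flows of the wires entering a node of layer $\ell$ are positive and sum to $\nu_\ell$. A loaded link has time
$$\nabla\bar\pi_a-q_a+q_a\Big(\frac{v_a}{x_a\bar v_a}\Big)^4.$$
On the first input rung, $x_a$ is frozen at $2$. The second input rung is the only eligible link, with $x\in[1,2]$. We identify the plan with $\xi=\frac{16}{15}(1-x^{-4})\in[0,1]$. All other loaded links have $x_a=1$. At its reference flow, input rung $i$ has time $\nabla\bar\pi_a-2s\xi^0_i$.

Add a rung $(\ell,i,+)\to(\ell,i,-)$ for every $\ell\ge1$ and $i$, and a ramp $h\to(L,1,+)$. These links have constant time $\nabla\bar\pi_a$ and reference flow zero.

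The demand at each node other than $o$ is its reference inflow minus its reference outflow. It is positive for small $\delta$. It equals $1$ at $h$ and totals $4\nu_0$ elsewhere. Put $\bar F=\sum_wd_w\bar\pi(w)$.

**Labels move little.** Fix a plan and an equilibrium, and put $p=\pi-\bar\pi$. At its reference flow, each link has time in $[\nabla\bar\pi_a-2s,\nabla\bar\pi_a]$. By (2), $\nabla p_a>2s$ implies $v_a>\bar v_a$. Likewise, $\nabla p_a<-2s$ implies $v_a\le\bar v_a$, strictly for a loaded link.

Suppose two consecutive values of $p$ differed by more than $2s$. The loaded links connect all nodes, so $v-\bar v$ would have positive net inflow into the set of nodes above this gap. That contradicts conservation. Hence $|p|\le2Ns$.

Since $s=\delta q$, every feeder and wire has $|\nabla p_a|<q$ and therefore carries positive flow. By (2), it satisfies
$$v_a-\bar v_a=\bar v_a\big((1+\nabla p_a/q)^{1/4}-1\big)=\frac{\bar v_a}{4q}\big(\nabla p_a+O(\delta s)\big).\tag{13}$$
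The highway time is $1+O(s)$, so the ramp carries flow $O(s)$.

**Each layer evaluates one step.** Write $p(\ell,i,\pm)=\mu^\ell_i\pm\psi^\ell_i$. Let $J^\ell_i$ be the value of $v_a-\bar v_a$ on the corresponding rung, and put $\kappa_\ell=\nu_\ell/(4q)$. Then $\kappa_{\ell+1}=\delta\kappa_\ell$ and $\kappa_L=1/(4\delta)$. At a node of layer $\ell$, the outgoing wires and the ramp therefore change the flow balance by only $O(\delta\kappa_\ell s)$.

Substitute (13) into the conservation equations at $(\ell,i,\pm)$, and take their half-sum and half-difference. This gives
$$\mu_i^\ell=\frac1{n_{\ell-1}}\sum_j\mu_j^{\ell-1}+O(\delta s),\qquad \psi_i^\ell=\frac{(M^\ell\psi^{\ell-1})_i}B+\frac{J_i^\ell}{\kappa_\ell}+O(\delta s),\tag{14}$$
where the terms involving layer $\ell-1$ are absent for $\ell=0$.

For $\ell=0$, equation (14) gives $J^0_i=O(\kappa_0s)=O(\delta\nu_0)$. Each input rung thus carries $1+O(\delta)$ times its reference flow, and (2) gives $\psi_i^0=s\xi_i^0+O(\delta s)$.

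For $\ell\ge1$, we have $J_i^\ell\ge0$, and (2) gives $\psi_i^\ell\ge0$ and $\psi_i^\ell J_i^\ell=0$. So (14) implies $\psi^\ell=(M^\ell\psi^{\ell-1}/B)_++O(\delta s)$. The absolute row sums of $M^\ell/B$ are below $1$, so errors accumulate only additively. For all $\ell$,
$$\mu^\ell=O(\delta s),\qquad \psi^\ell=sB^{-\ell}\xi^\ell+O(\delta s).$$

**The relative objective.** If the ramp is used, then $p(h)=p(L,1,+)>0$. Otherwise $p(h)=0\ge p(L,1,+)$. In both cases $p(h)=p(L,1,+)_+$, and
$$F^*=\bar F+p(h)+O(\nu_0s)=\bar F+sB^{-L}\phi(\xi)+O(\delta s).$$

The reference flow shows that $F_{\rm so}\le\bar F$. Under any plan and feasible flow, the highway time is at least $1$, and every other link has time at least $\nabla\bar\pi_a-q$. Thus $F_{\rm so}\ge\bar F-4\nu_0Nq=\bar F-O(\delta s)$. Since $\phi(0)=1$ and $0\le\phi\le1$, we conclude that, uniformly over plans,
$$R=\phi(\xi)+O(\delta B^L)$$
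once $\delta B^L$ is sufficiently small. This estimate survives Proposition 3.2(ii) with accuracy $\delta s$, which yields a BPR instance with one OD pair.

Choose $\delta$, with polynomially many bits, so that the error is at most $\zeta/2$. If the Subset Sum instance is solvable, some plan has $R\le\zeta$. Any rational plan with $R\le1-\zeta$ gives a rational $\xi$ with $\phi(\xi)<1$, from which a solution is obtained by rounding. An algorithm as in the theorem would therefore solve Subset Sum in polynomial time. ∎
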